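# About 1/λ Channels are Necessary and Sufficient: Universal Approximability of Deep Graph Convolutional Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph convolutional network (GCN) averages the features of neighboring nodes in every layer. When the weights are small, this makes the nodes of a deep GCN indistinguishable, an effect known as *over-smoothing*. Larger weights are often expected to compensate, which raises two questions. Can a deep GCN of fixed width approximate arbitrary functions once its weights are unrestricted? If so, how wide must it be? We show that for mean aggregation the answer is governed by the second largest eigenvalue modulus $\lambda$ of the propagation matrix. ReLU GCNs of width below $1/\lambda-1$ are not universal, whatever their depth and weights. Under conditions that almost every graph satisfies, width $1/\lambda+O(1)$ is sufficient for fixed feature dimensions. Hence the minimum width on almost every $n$-node graph is $(\frac12+o(1))\sqrt n$. With symmetric normalization, which has the same spectrum, constant width suffices. Our construction adapts the selective shifts used to prove universality of sparse Transformers to networks without skip connections or positional embeddings.

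## 1 Introduction

GCNs [11] are a standard model for learning on graphs. Each layer multiplies the node features by a fixed propagation matrix $P$, then applies the same affine map and ReLU at every node. Repeated multiplication by $P$ damps all but one eigenvector. Oono and Suzuki [16] proved that the features at depth $L$ lie within $O((s\lambda)^L)$ of an uninformative subspace, where $s$ bounds the singular values of the weights.

This bound shows no loss when $s\lambda\ge1$, and [16] leaves both large weights and sparse graphs for future work. Later papers argue that large weights can prevent over-smoothing [3, 5, 19], and that the poor performance of deep GCNs should be traced to optimization [9]. These results do not determine what a deep GCN of a given finite width can represent. Is over-smoothing only a consequence of bounding the weights? Or does some loss of expressive power survive every choice of weights?

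We answer these questions with an idea from the theory of sparse attention. Yun et al. [20] proved that sparse Transformers of fixed width are universal approximators. They place the tokens in disjoint ranges of values, so that a layer with shared weights can modify one token at a time. A sequence of these *selective shifts* collects the whole input at one token, and multi-hop connections return the result to the others. Their proof relies on positional embeddings and skip connections, and a GCN has neither. We show that it can compute a substitute for the positional embedding, and that this step determines the minimum width.

### 1.1 Summary of contributions

- We prove that deep GCNs of bounded width are universal approximators on every connected graph with an invertible propagation matrix (Theorem 1).
- We prove an over-smoothing theorem with no assumption on the weights. For mean aggregation at width $w$, the condition $(w+1)\lambda<1$ rules out universality (Theorem 2).
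- Under a spectral condition, these bounds determine the minimum width up to an additive term independent of the graph (Corollary 1).
- We show that constant width suffices at bounded degree (Corollary 2). On almost every graph, mean aggregation needs width $(\frac12+o(1))\sqrt n$, while symmetric normalization needs only constant width (Corollary 3).

## 2 Preliminaries and related works

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$, $\mathbf 1$ for the all-ones vector, $e_u$ for a standard basis vector, and $\mathbb 1\{\cdot\}$ for an indicator. Scalar functions act entrywise, and $\|\cdot\|_p$ is the entrywise norm. Rows of a feature matrix correspond to the $n\ge2$ nodes. The input domain is $\mathbb D=[0,1]^{n\times d}$ with Lebesgue measure. For $1\le p<\infty$, let

$$\mathsf d_p(f,g)=\Big(\int_{\mathbb D}\|f(X)-g(X)\|_p^p\,dX\Big)^{1/p}.$$

### 2.2 Graph convolutional networks

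A GCN of depth $L+1$ maps $H_0=X$ to $g(X)\in\mathbb R^{n\times d'}$ by

$$H_t=\mathrm{ReLU}(PH_{t-1}W_t+\mathbf 1b_t^T)\quad(t\in[L]),\qquad g(X)=PH_LW_{L+1}+\mathbf 1b_{L+1}^T. \tag{1}$$

Let $\mathcal G^w$ be the class of such maps in which $H_1,\dots,H_L$ have at most $w$ columns, where $w\ge 1$. The depth, weights and biases are arbitrary.

For a graph with adjacency matrix $A$, put $\tilde A=A+I$, and let $D$ be the diagonal matrix of its row sums $D_u$. The usual choices of $P$ are

$$P_{\rm mean}=D^{-1}\tilde A,\qquad P_{\rm sym}=D^{-1/2}\tilde AD^{-1/2}.$$

### 2.3 Over-smoothing and narrow networks

Three lines of work are closest to ours.

The first proves over-smoothing by contraction [2, 16]. It needs a bound on the weights. For dense random graphs, [16] covers singular values up to order $\sqrt{n/\log n}$.

The second studies escape from over-smoothing. Cong et al. [3] argue that depth increases the expressive power of GCNs. Epping et al. [5] find a phase without over-smoothing in infinitely wide random GCNs with large weight variance. Keriven [9] explains why training may fail to find weights that compensate for smoothing. None of these works gives a finite width at which compensation becomes possible.

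The third concerns expressive power at bounded width. For fully connected networks, a width depending only on the input and output dimensions is universal [7, 10, 17]. Loukas [15] gives depth–width lower bounds for message passing by counting transmitted bits. Our lower bound allows exact real arithmetic. To our knowledge, neither a bounded-width universality theorem for (1) nor a spectral lower bound on its width was previously known.

## 3 Universal approximation theorem for narrow GCNs

### 3.1 Conditions on the propagation matrix

**Assumption 1.** The matrix $P$ has the following properties.

1. It is nonnegative with positive diagonal, and $SP$ is symmetric for some positive diagonal matrix $S$.
2. The graph of its nonzero entries is connected.
3. It is invertible.

Both standard choices satisfy the first two conditions on any connected graph. The third is necessary, because (1) sees its input only through $PX$.

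Scalars can be absorbed into the weights, so we normalize the largest row sum of $P$ to one. If $P\mathbf 1=\mathbf 1$, as for $P_{\rm mean}$, we call $P$ *stochastic*. In that case $\pi$ denotes its stationary distribution, and $\lambda\in(0,1)$ is the largest modulus of an eigenvalue other than $1$.

**Target functions.** Let $\Gamma$ be the group of permutation matrices $\Pi$ for which there is a permutation matrix $\Pi'$ with

$$P\Pi=\Pi'P,\qquad P\Pi'=\Pi P. \tag{2}$$

It contains the automorphisms of $P$, for which $\Pi'=\Pi$. Such pairs are known as two-fold automorphisms [12]. By (2), every GCN of even depth satisfies $g(\Pi X)=\Pi g(X)$ for $\Pi\in\Gamma$.

Let $\mathcal F$ be the class of all continuous $f:\mathbb D\to\mathbb R^{n\times d'}$ with this equivariance. When $\Gamma=\{I\}$, it contains every continuous function. The **minimum width** $w^*(P)$ is the least $w$ such that $\inf_{g\in\mathcal G^w}\mathsf d_p(f,g)=0$ for all $f\in\mathcal F$ and $1\le p<\infty$.

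**Distinguishing the nodes.** A *partition space* $V\subseteq\mathbb R^n$ consists of all vectors constant on the cells of some partition of $[n]$. It is *invariant* if $PV\subseteq V$, and *proper* if $V\neq\mathbb R^n$. Let $E_\mu$ be the span of the eigenvectors of $P$ whose eigenvalues have modulus at least $\mu$. Define

$$\Lambda=\sup\{\mu>0:\ \text{no proper invariant partition space contains }E_\mu\}.$$

If there is no proper invariant partition space, then $\Lambda=\infty$, and we set $E_\infty=\{0\}$. Otherwise the supremum is attained, and $\Lambda\in(0,1]$ is an eigenvalue modulus.

For stochastic $P$, the constant vectors form an invariant partition space, so $\Lambda\le\lambda$. Equality holds if there is no other proper invariant partition space. It also holds if, for any two nodes, some vector of $E_\lambda$ differs at those nodes. The matrices $\lambda I+(1-\lambda)\mathbf 1\mathbf 1^T/n$ give examples for every $\lambda\in(0,1)$.

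### 3.2 Narrow GCNs are universal approximators

**Theorem 1.** *Suppose that Assumption 1 holds.*

*(a) If $\Lambda=\infty$, then $\mathcal G^{d+d'+7}$ approximates every continuous $f:\mathbb D\to\mathbb R^{n\times d'}$ uniformly.*

*(b) If $\Lambda<\infty$, then $w^*(P)\le d+\max\{d'+7,\ 2\lfloor1/\Lambda\rfloor+2\}$.*

*(c) If $P$ is stochastic and $\Lambda=\lambda$, then $w^*(P)\le d+\max\{d'+7,\ \lfloor1/\lambda\rfloor+4\}$.*

The hypothesis of (a) is necessary for its conclusion at any width. If the columns of $X$ lie in an invariant partition space, so do those of $g(X)$.

### 3.3 Over-smoothing with arbitrary weights

Let $P$ be stochastic. Every input has a unique decomposition $X=\mathbf 1c^T+\Xi$ with $\pi^T\Xi=0$. Let $\rho_t$ be the largest $\ell^1$ norm of a row of $P^t\Xi$. Then $\rho_t\le C\lambda^t\|\Xi\|_1$, where $C$ depends only on $P$.

Call a unit *split* if its pre-activation is positive at one node and nonpositive at another. We count the first output coordinate as the single unit of layer $L+1$. If no unit is split, the sign of this output gives all nodes the same label.

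**Theorem 2.** *Suppose that $P$ is stochastic and satisfies Assumption 1.*

*(a) Fix $g\in\mathcal G^w$ and $\Xi$. The set of $c\in[0,1]^d$ for which layer $t$ is the first to contain a split unit has measure at most $2d(w+1)^t\rho_t$.*

*(b) If $(w+1)\lambda<1$, there is a linear $f\in\mathcal F$ with $\inf_{g\in\mathcal G^w}\mathsf d_p(f,g)>0$ for every $1\le p<\infty$.*

The function in (b) simply subtracts the weighted mean from a feature. The width here plays the part that the weight norm plays in [16]. Combining the two theorems gives the threshold.

**Corollary 1.** *If $P$ is stochastic, satisfies Assumption 1, and has $\Lambda=\lambda$, then*

$$\frac1\lambda-1\ \le\ w^*(P)\ \le\ \max\Big\{\frac1\lambda+d+4,\ d+d'+7\Big\}.$$

### 3.4 Analysis of standard aggregators

On sparse graphs, smoothing costs only a constant amount of width, even if $\Lambda<\lambda$.

**Corollary 2.** *For every connected graph with maximum degree $\Delta$ and invertible $\tilde A$,*

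$$w^*(P_{\rm mean})\le d+\max\{d'+7,\ 4\Delta+6\}.$$

On dense graphs the normalization matters, although $P_{\rm mean}$ and $P_{\rm sym}$ are similar matrices.

**Corollary 3.** *Fix $d,d'$ and draw a uniformly random graph on $n$ nodes. With probability tending to one, both matrices satisfy Assumption 1 and have $\Gamma=\{I\}$, and*

$$w^*(P_{\rm mean})=\frac1\lambda+O(1)=\Big(\frac12+o(1)\Big)\sqrt n,\qquad w^*(P_{\rm sym})\le d+d'+7.$$

The reason is that $P_{\rm sym}$ turns constant biases into vectors that distinguish nodes. Mean aggregation preserves constants, so it must extract such vectors from a decaying component of the input.

## 4 Proof sketch and discussion

### 4.1 Sketch of proof of Theorem 1

We follow the three stages of [20]: quantization, contextual mapping and value mapping. As in the register model of [10], we reserve channels for specific purposes. At depth $t$, there are $d$ channels holding $P^tX$. One further channel holds a *marker* $h\in\mathbb R^n$.

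Call two nodes *separated* if some vector of $E_\Lambda$ differs at them. Call $a\in\mathbb R^n$ *resolving* if $a_u\ne a_v$ for every separated pair.

**Step 1.** We compute a resolving marker that takes finitely many values on most inputs.

**Lemma 1 (quantization).** *For every $\delta>0$ there are a finite set $\mathcal A$ of resolving vectors, a set $\mathbb D_1\subseteq\mathbb D$ of measure at least $1-\delta$, and a GCN of even depth $T_1$ that outputs $(P^{T_1}X,h)$, with $h\in\mathcal A$ for $X\in\mathbb D_1$. In cases (a), (b), (c) of Theorem 1, its width is respectively at most*

$$d+1,\qquad d+2\lfloor1/\Lambda\rfloor+2,\qquad d+\lfloor1/\lambda\rfloor+4.$$

*In case (a), one can take $\mathcal A=\{0\}$ and $\mathbb D_1=\mathbb D$.*

**Step 2.** Selective shifts turn the marker entries into identifiers that remain distinct under all later smoothing.

**Lemma 2 (contextual mapping).** *An even number of further layers of width $d+6$ carry the input channels and map each $a\in\mathcal A$ to a vector $q(a)$ with these properties.*

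1. *For every $t\ge0$, the entries of $P^tq(a)$ are distinct.*
2. *If $P^tq(a)$ and $P^tq(a')$ have a value in common for some $t\ge0$, then $q(a')=\Pi q(a)$ for some $\Pi\in\Gamma$.*

**Step 3.** With these identifiers, we simulate any shallow network on the entire input,

$$\psi(X)=\sum_{j=1}^NC_j\,\mathrm{ReLU}(\langle U_j,X\rangle+b_j),\qquad U_j\in\mathbb R^{n\times d},\ C_j\in\mathbb R^{n\times d'}. \tag{3}$$

**Lemma 3 (value mapping).** *Let $T_2$ be even. An even number of layers of width $d+d'+7$ map every $(P^{T_2}X,q(a))$, with $X\in\mathbb D$ and $a\in\mathcal A$, to $\Pi_a\psi(\Pi_a^{-1}X)$ for some $\Pi_a\in\Gamma$. If $|\mathcal A|=1$, one can take $\Pi_a=I$.*

If $\psi$ approximates $f$, then so does this output, by equivariance. Two clipping layers control the inputs outside $\mathbb D_1$.

**Depth of the construction.** In case (a), the network (3) is represented exactly with $O(Nn(d+d'))$ layers, plus a number depending only on $P$. This is linear in the number of parameters of (3). In the other cases, the depth also depends on $\mathcal A$.

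### 4.2 Key challenges in the proof

In [20], skip connections let a token wait unchanged while others are processed. In a GCN, every channel is multiplied by $P$ at every layer. We therefore read and write in bases that change with depth, and we need identifiers that stay distinct at all later depths.

The main difficulty is creating the marker. Differences between nodes shrink by a factor of about $\lambda$ per layer. Large weights amplify them, but amplify the unknown common offset $c$ as well. To place a threshold between two nodes, the network must fold the range of $c$ faster than the differences decay. Along a line, one layer multiplies the number of linear pieces by at most $w+1$, a counting argument familiar from [18]. This gives Theorem 2. A triangle wave with slightly more than $1/\lambda$ pieces attains the required rate, and random shifts keep its folds away from the nodes often enough. A similar competition between expansion and averaging governs synchronization in coupled map lattices [8].

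## 5 Conclusion

Under the conditions of Corollary 1, unrestricted weights can overcome smoothing once the width passes $1/\lambda$, up to an additive term independent of the graph. We have not determined that term, or the minimum width when $\Lambda<\lambda$. The error lower bound depends on the graph and comes from inputs whose nodes have similar features. The constructions use large weights and exact arithmetic, and make no claim about training.

## A Outline and notation

Sections B–D prove Lemmas 1–3, and §E finishes Theorem 1. Section F proves Theorem 2, and §G proves Corollaries 2 and 3.

**Powers of $P$.** By Assumption 1, $P$ is diagonalizable with real nonzero eigenvalues, and $P^t$ is entrywise positive for $t\ge n-1$. We use the following standard consequence of Rolle's theorem.

**(Z)** A function $k\mapsto\sum_\nu\beta_\nu\nu^k$, with at most $n$ distinct bases $\nu>0$, either vanishes identically or has at most $n-1$ real zeros.

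**Programs.** A state is a matrix $Z_t$ whose columns we call *registers*. The initial state is $Z_1=PX$, and zero registers may be appended at any time. A *step* has the form

$$Z_{t+1}=P\varphi(Z_t),\qquad \varphi(z)=c_0+\sum_{j=1}^{k}c_j\,\mathrm{ReLU}(\ell_j(z)),$$

where $\varphi$ acts on each row and the $\ell_j$ are affine. Its *cost* is $k+1$, counting one unit for the constant.

If $H_t$ holds the values of these units, then $Z_{t+1}=PH_tC$ for a matrix $C$, which can be absorbed into the next weight matrix. Thus a program that ends at time $T$ and has steps of cost at most $w$ is a GCN of width $w$ and depth $T$.

On a bounded set, an affine function uses one unit, since $\ell=\mathrm{ReLU}(\ell+M)-M$ for large $M$. In particular, one unit suffices to *carry* a register, meaning $z\mapsto Pz$. Registers are carried unless stated otherwise. A step that only carries is *idle*.

**Selective shift operation.** Suppose that the rows range over a bounded set, and that their marker coordinate $h$ takes finitely many values. Fix a value $c$ and an affine function $\ell$ of the row. Choose $\gamma>0$ so that all other marker values are at distance at least $2\gamma$ from $c$. Choose $M>0$ with $M\gamma\ge\sup|\ell|$. Then

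$$\Psi[\ell]:=\mathrm{ReLU}(\ell+M(h-c))-\mathrm{ReLU}(\ell+M(h-c-\gamma))=\begin{cases}0,&h<c,\\ \mathrm{ReLU}(\ell),&h=c,\\ M\gamma,&h>c.\end{cases}$$

Consequently, four units compute either of

$$\Psi[\ell]-\Psi[0]=\mathbb 1\{h=c\}\,\mathrm{ReLU}(\ell),\qquad \Psi[\ell]-\Psi[-\ell]=\mathbb 1\{h=c\}\,\ell. \tag{4}$$

This is our counterpart of the attention-based operation in [20].

## B Proof of Lemma 1

In case (a), no pair is separated. Take one idle step and $h=0$.

For the other cases, we first allow threshold functions $\mathbb 1\{y\ge\theta\}$, counted as two units each, and construct a program that succeeds on a set of measure greater than $1-\delta$. We then replace each threshold by

$$\mathrm{ReLU}(K(y-\theta)+1)-\mathrm{ReLU}(K(y-\theta)).$$

For each fixed argument, this equals the threshold function for all large $K$. The program is finite, so on each fixed input the two programs agree for all large $K$. The measure on which they disagree therefore tends to zero, and a large $K$ gives the lemma.

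Let $x$ be the first column of $X$. For a pair $u,v$, write

$$(P^{2k}x)_u-(P^{2k}x)_v=\sum_\nu\beta_\nu(x)\nu^k, \tag{5}$$

where $\nu$ ranges over the distinct eigenvalues of $P^2$ and each $\beta_\nu$ is linear. If the pair is separated, then $\beta_\nu\not\equiv0$ for some $\nu\ge\Lambda^2$. Set $m=\lfloor1/\Lambda\rfloor+1$, so that $m\ge2$ and $m\Lambda>1$.

### B.1 Case (b)

Let $\kappa(y)=\sum_{j=1}^{m-1}\mathbb 1\{y\ge j/m\}$. Starting from $h_1=0$, define

$$y_t=m^{t-1}P^tx-h_t,\qquad h_{t+1}=P(mh_t+\kappa(y_t)).$$

Each entry of $y_t$ is a linear function of the corresponding row. A step therefore costs $d+1+2(m-1)+1=d+2m$, as required. For each $t$, the vector $h_t$ takes finitely many values.

We have $y_1=Px$ and $y_{t+1}=P(my_t-\kappa(y_t))$. The map $y\mapsto my-\kappa(y)$ preserves $[0,1]$, and $P$ preserves $[0,1]^n$. Hence $y_t\in[0,1]^n$, and

$$|(h_t)_u-(h_t)_v|\ge m^{t-1}|(P^tx)_u-(P^tx)_v|-1.$$

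For a separated pair, take the largest $\nu$ with $\beta_\nu\not\equiv0$ in (5). Then $m^2\nu>1$, and $\beta_\nu(x)\ne0$ for almost every $x$. For these $x$, the right side tends to infinity along even $t$. Thus, for a large even $T_1$, the vector $h_{T_1}$ is resolving on a set of measure greater than $1-\delta$.

### B.2 Case (c)

Now $P\mathbf 1=\mathbf 1$ and $m\lambda>1$. Write $\mathrm{osc}(y)=\max_uy_u-\min_uy_u$. Choose $C>0$ such that $\mathrm{osc}(P^tx)\le C\lambda^t$ for all $t\ge0$ and $x\in[0,1]^n$. Put

$$\eta=\frac{m\lambda-1}{2Cm},\qquad \tau(y)=\mathrm{dist}(y,2\mathbb Z).$$

Let $\theta_1,\theta_2,\dots$ be independent and uniform on $[0,1]$. We will fix their values below.

**One trial.** A trial starts at an even time $t_0$. Since $m\lambda>1$, we can choose an even $t_1>t_0$ and $\gamma\in(0,1]$ with $\gamma m^{t_1-t_0}\lambda^{t_1}=\eta$. Compute

$$y_{t_0}=\gamma P^{t_0}x,\qquad y_{t+1}=P\tau(my_t+\theta_t\mathbf 1)\quad(t_0\le t<t_1).$$

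All these vectors lie in $[0,1]^n$. At time $t_1$, form the pattern $s=\mathbb 1\{y_{t_1}\ge\theta_{t_1}\}\in\{0,1\}^n$ and update $h\mapsto P(h+\alpha s)$. The coefficient $\alpha$ depends on the trial and will be chosen last. The first trial starts at time $2$ with $h=0$. Each later trial starts at the previous $t_1+2$.

The function $\tau(my+\theta)$ has at most $m$ breakpoints in $(0,1)$, so it uses $m+1$ units. With the input registers, the marker and the constant, the cost is $d+m+3$. The threshold step costs only $d+4$.

**Probability of separating a pair.** Fix $x$. Call step $t$ *clean* if no integer lies strictly between the smallest and largest entries of $my_t+\theta_t\mathbf 1$. In a clean step, $\tau$ acts on all entries by one affine map of slope $\pm1$. If all steps of the trial before $t$ are clean, then

$$y_t=\pm\gamma m^{t-t_0}P^tx+\text{const}\cdot\mathbf 1. \tag{6}$$

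Given such a history, step $t$ fails to be clean with probability at most

$$\mathrm{osc}(my_t)\le Cm\eta(m\lambda)^{t-t_1}.$$

The sum over $t<t_1$ is at most $Cm\eta/(m\lambda-1)=1/2$. If all steps are clean, (6) shows that $s_u\ne s_v$ with conditional probability

$$|(y_{t_1})_u-(y_{t_1})_v|=\eta\lambda^{-t_1}|(P^{t_1}x)_u-(P^{t_1}x)_v|.$$

In (5), the eigenvalue $1$ contributes nothing, because its eigenvectors are constant. The last expression therefore tends to $\eta|\beta_{\lambda^2}(x)|$ as $t_1\to\infty$. For a separated pair, this limit is positive for almost every $x$, since $\Lambda=\lambda$.

For fixed $x$, the trials are independent. By the second Borel–Cantelli lemma and Fubini's theorem, we can fix the $\theta_t$ so that, for almost every $x$, every separated pair has $s_u\ne s_v$ in infinitely many trials.

**Combining the trials.** There are finitely many patterns. Hence, for large $J$, the following holds on a set of inputs of measure greater than $1-\delta$: for each separated pair, some single pattern $s$ with $s_u\ne s_v$ occurs at least $n$ times in the first $J$ trials.

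Let $t^{(j)}$ and $s^{(j)}$ be the final time and pattern of trial $j$. At time $T_1=t^{(J)}+2$,

$$h=\sum_{j=1}^J\alpha_jP^{T_1-t^{(j)}}s^{(j)}.$$

The exponents are distinct and even. For a pattern with $s_u\ne s_v$, the function $k\mapsto(P^{2k}s)_u-(P^{2k}s)_v$ is nonzero at $k=0$. By (Z), it cannot vanish at all $n$ occurrences of that pattern. Thus $h_u-h_v$ is a nonzero linear form in $(\alpha_1,\dots,\alpha_J)$.

The patterns do not depend on the $\alpha_j$, and only finitely many such forms arise. Choose the coefficients outside their kernels. Then $h$ takes finitely many values and is resolving on the stated set. ∎

## C Proof of Lemma 2

### C.1 Construction of layers

Stack the vectors of $\mathcal A$ into $z\in\mathbb R^{\mathcal A\times[n]}$, and let $Q$ act as $P$ on each block. By (4), one step of cost $d+6$ performs any *move*

$$z\mapsto Q(z+\alpha\mathbf 1_S),$$

where $\alpha\in\mathbb R$ and $\mathbf 1_S$ is the indicator of a level set $S$ of $z$.

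For a state $z$ reached after $t$ moves, define two equivalence relations on its coordinates. For $i\in\{0,1\}$, put

$$\omega\sim_i\omega'\iff (Q^kz)_\omega=(Q^kz)_{\omega'}\ \text{ for all }k\ge0\text{ with }t+k\equiv i\pmod2.$$

By (Z), an unrelated pair has equal values for only finitely many $k$ of the relevant parity. This has three consequences.

- Idle moves leave both relations unchanged.
- For all large $k$, the level sets of $Q^kz$ are exactly the classes of $\sim_i$, where $i\equiv t+k$.
- A move with small enough $|\alpha|$ keeps every unrelated pair unrelated. Each such pair has a witness $k\ge1$, which persists by continuity.

Consider the reachable states whose relations are contained in those of the initial state. Choose one with the fewest related pairs in total. After further idle moves, we may assume that $t$ is even and that the second consequence holds for all $k\ge0$. Call this state $z$, and let $q(a)$ be its blocks.

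Let $V_i$ be the partition space of $\sim_i$. We claim that

$$QV_i\subseteq V_{1-i}\qquad(i=0,1). \tag{7}$$

A class $S$ of $\sim_i$ is a level set of $Q^iz$. Make $i$ idle moves, then shift $S$ by a small $\alpha\ne0$. By minimality, the relations do not change. Hence the new state $Q^{i+1}z+\alpha Q\mathbf 1_S$ lies in $V_{1-i}$. So does $Q^{i+1}z$, which gives $Q\mathbf 1_S\in V_{1-i}$ and proves (7).

### C.2 Verifying the two properties

Let $V_i(a)$ be the restriction of $V_i$ to block $a$. It is a partition space, and $PV_i(a)\subseteq V_{1-i}(a)$.

If $(a,u)\sim_0(a,v)$, the same relation held initially, so $a_u=a_v$. Since $a$ is resolving, $u$ and $v$ are not separated. Therefore $E_\Lambda\subseteq V_0(a)$, and also $E_\Lambda=PE_\Lambda\subseteq V_1(a)$.

The intersection $V_0(a)\cap V_1(a)$ is the partition space of the equivalence relation generated by the two restricted relations. It is invariant and contains $E_\Lambda$, so it equals $\mathbb R^n$. Thus neither relation joins two nodes of one block. This proves Property 1.

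For two blocks $a,a'$, the relation $\sim_i$ now defines a partial injection $\sigma_i$ by $(a,u)\sim_i(a',\sigma_i(u))$. Under the hypothesis of Property 2, one of these maps has nonempty domain.

Take $u$ in the domain of $\sigma_i$ and any node $v$. Let $S$ be the $\sim_{1-i}$ class of $(a,v)$. By (7), $Q\mathbf 1_S$ has equal values at $(a,u)$ and $(a',\sigma_i(u))$. That is,

$$P_{uv}=\begin{cases}P_{\sigma_i(u),\sigma_{1-i}(v)},&\text{if }\sigma_{1-i}(v)\text{ is defined},\\0,&\text{otherwise}.\end{cases}$$

So $\sigma_{1-i}$ is defined at $u$ and at all its neighbors. By connectedness, both maps are permutations. Their matrices, given by $\Pi_ie_u=e_{\sigma_i(u)}$, satisfy $P\Pi_{1-i}=\Pi_iP$. Hence $\Pi_0\in\Gamma$ and $q(a')=\Pi_0q(a)$. ∎

## D Proof of Lemma 3

Choose $q_1,\dots,q_K\in q(\mathcal A)$, one from each $\Gamma$-orbit that meets $q(\mathcal A)$. Add a scratch register $r$ and $d'$ output registers $Y$, all initially zero. The input and marker registers are only carried. Constants in (4) and in the carrying units are chosen to work for all $(X,a)\in\mathbb D\times\mathcal A$.

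The program has $K$ phases. At time $t$ in phase $k$, operation (4) is keyed to an entry of $P^{t-T_2}q_k$. Suppose that the initial marker is $q_k$. By Lemma 2, each such operation in phase $k$ acts at exactly one node of our choice. The operations in other phases contribute zero.

We use one observation. Given invertible $n\times n$ matrices $M_1,\dots,M_n$, we can choose a column from each so that the chosen columns form a basis. Indeed, $M_i$ always has a column outside the span of the previous $i-1$ choices.

Each phase handles the $N$ terms of (3) in turn, using $n(d+d'+2)+2$ steps per term. We append an idle step to the program if needed to make its length even. The final time $T_3$ is thus known in advance. Term $j$ is handled as follows.

**Collecting the input.** Allocate $n$ consecutive times to each column $x$ of $X$. Choose nodes $u_t$ so that the rows $e_{u_t}^TP^t$ at these times form a basis. At time $t$, add $\alpha_t(P^tx)_{u_t}$ to $r$ at node $u_t$, before multiplication by $P$.

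After all $d$ columns, take $n$ idle steps, reaching time $t'$. The contribution of $x$ to the first entry $r_1$ is

$$\sum_t\alpha_t(P^{t'-t})_{1,u_t}(P^tx)_{u_t}.$$

All factors $(P^{t'-t})_{1,u_t}$ are positive. We can therefore choose the $\alpha_t$ so that $r_1=\langle U_j,X\rangle$.

**Applying the activation.** Put $\zeta=\mathrm{ReLU}(\langle U_j,X\rangle+b_j)$. Use (4) at node $1$, without carrying $r$, to replace $r$ by $\zeta Pe_1$. Take $n$ idle steps. From then on $r=\zeta P^{t-t'}e_1$, so each node holds a known positive multiple of $\zeta$.

**Writing the output.** Allocate $n$ consecutive times to each column of $Y$. Choose nodes $u_t$ so that the vectors $P^{T_3-t}e_{u_t}$ form a basis. At time $t$, add $\alpha_t\zeta$ to that column at node $u_t$. The contribution at time $T_3$ is

$$\zeta\sum_t\alpha_tP^{T_3-t}e_{u_t}.$$

Choose the $\alpha_t$ so that the sum is the corresponding column of $C_j$. One more step resets $r$ to zero.

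Every step carries at most $d+d'+2$ registers and uses at most four further units and the constant. Its cost is at most $d+d'+7$. For initial marker $q_k$, the final output is $\psi(X)$.

Finally, suppose that the initial marker is $\Pi q_k$ with $\Pi\in\Gamma$. Since $T_2$ is even, the initial state equals $\Pi(P^{T_2}\Pi^{-1}X,q_k,0,0)$. A program of even length commutes with $\Pi$ by (2). Its output is therefore $\Pi\psi(\Pi^{-1}X)$. ∎

## E Finishing the proof of Theorem 1

Networks of the form (3) are uniformly dense in the continuous functions on $\mathbb D$ [13]. In case (a), Lemmas 1–3 represent each of them exactly, which proves the claim.

In cases (b) and (c), fix $f\in\mathcal F$, $p$ and $\epsilon>0$. Choose $\psi$ with $\|\psi(X)-f(X)\|_p\le\epsilon/2$ on $\mathbb D$. Let $B$ bound the absolute values of all entries of $f$ and $P^{-2}\psi$ there. This number does not depend on $\delta$.

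Apply Lemmas 1–3 with $P^{-2}\psi$, which also has the form (3). Append the two steps

$$Y\mapsto P\max(Y,-B),\qquad Y\mapsto P\min(Y,B),$$

each of cost $d'+1$. Call the resulting network $g$.

Since $P$ is nonnegative with row sums at most one, every entry of $g$ lies in $[-B,B]$. On $\mathbb D_1$, neither clipping changes its argument. There, for some $\Pi\in\Gamma$,

$$g(X)=P^2\Pi P^{-2}\psi(\Pi^{-1}X)=\Pi\psi(\Pi^{-1}X).$$

This is within $\epsilon/2$ of $\Pi f(\Pi^{-1}X)=f(X)$. Hence

$$\mathsf d_p(f,g)^p\le(\epsilon/2)^p+\delta nd'(2B)^p,$$

which is at most $\epsilon^p$ for small $\delta$. The width is the largest of those in the three lemmas. ∎

## F Proof of Theorem 2

**Part (a).** Delete $P$ from (1) to obtain an ordinary ReLU network on $\mathbb R^d$. A *pattern* of level $t$ specifies which units in layers $1,\dots,t$ are positive, the others being nonpositive. Its *cell* is the set of inputs producing that pattern.

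Given a pattern, replace each ReLU in the layers before $s$ by the identity or by zero, as prescribed. The pre-activation of layer $s$ becomes an affine map $F_s$. The cell is defined by sign conditions on $F_1,\dots,F_t$, so it is convex.

A line meets each cell of level $t-1$ in an interval. On that interval, the positivity indicator of each unit in layer $t$ is monotone. These units divide the interval into at most $w+1$ pieces. A line therefore meets at most $(w+1)^t$ cells of level $t$.

Now suppose that layer $t$ is the first layer of the GCN containing a split unit. All nodes share a pattern of level $t-1$. Since $P\mathbf 1=\mathbf 1$, multiplication by $P$ commutes with row-wise affine maps. By induction, for every $s\le t$, the pre-activation of layer $s$ is $F_s$ applied to the rows of $P^sX$.

For $s<t$, these rows satisfy the common sign conditions on $F_s$. So do the rows of $P^tX$, which are convex combinations of them. Thus the rows of $P^tX$ lie in the common cell of level $t-1$. Because layer $t$ contains a split unit, they do not lie in one cell of level $t$.

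All rows of $P^tX=\mathbf 1c^T+P^t\Xi$ lie in the convex hull of the $2d$ points $c\pm\rho_te_j$. By convexity, one of these points lies in a different level-$t$ cell from $c$.

Fix $j$ and the sign. On a line parallel to $e_j$, this requires the segment from $c$ to $c\pm\rho_te_j$ to contain one of fewer than $(w+1)^t$ interval endpoints. Such $c$ have total length at most $(w+1)^t\rho_t$. Integrating over the other coordinates and summing over the $2d$ choices proves (a).

**Part (b).** Let every column of $f(X)$ be $\xi=x-\mathbf 1\pi^Tx$, the first column of $\Xi$. The matrix $\mathbf 1\pi^T=\lim_kP^{2k}$ commutes with $\Gamma$, so $f\in\mathcal F$.

Since $(w+1)\lambda<1$, there is a ball $\mathcal U$ around zero in $\{\Xi:\pi^T\Xi=0\}$ on which $\|\Xi\|_\infty\le1/4$ and

$$2d\sum_{t\ge1}(w+1)^t\rho_t\le2^{-d-1}.$$

This ball does not depend on the network. Fix $g\in\mathcal G^w$ and $\Xi\in\mathcal U$. By (a), no unit is split for a set of $c\in[1/4,3/4]^d$ of measure at least $2^{-d-1}$. For these $c$, the input lies in $\mathbb D$, and the first column of $g(X)$ is entirely positive or entirely nonpositive. Therefore

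$$\|f(X)-g(X)\|_p\ge\min\{\max_u\xi_u,\,-\min_u\xi_u\}.$$

The right side is positive whenever $\xi\ne0$, because $\pi$ is positive and $\pi^T\xi=0$. The map $(c,\Xi)\mapsto X$ is a linear bijection. Integrating the $p$-th power over these $c$ and over $\mathcal U$ gives a positive lower bound independent of $g$. ∎

## G Proofs of Corollaries 2 and 3

Write $N[u]$ for the closed neighborhood of $u$, so that $|N[u]|=D_u$.

### G.1 Bounded degree

Let $P=P_{\rm mean}$ and $K=\Delta+1$. The matrix $P^T$ is self-adjoint for the inner product $y^TD^{-1}y'$. Denote the associated norm by $\|\cdot\|_*$.

Take $y=e_u-e_v$ with $u\ne v$ and $D_u\ge D_v$. Invertibility gives $N[u]\ne N[v]$, so $N[u]\setminus N[v]$ has at least $k=\max\{1,D_u-D_v\}$ elements. At each of them, $P^Ty$ equals $1/D_u$. Since $\|y\|_*^2\le2/D_v$ and $kD_v\ge D_u/2$,

$$\frac{\|P^Ty\|_*^2}{\|y\|_*^2}\ge\frac{k}{D_u^2K}\cdot\frac{D_v}{2}\ge\frac1{4K^2}.$$

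Hence $y^TD^{-1}\phi\ne0$ for an eigenvector $\phi$ of $P^T$ whose eigenvalue has modulus at least $1/(2K)$. The vector $D^{-1}\phi$ is an eigenvector of $P$ with the same eigenvalue, and it differs at $u$ and $v$.

This holds for every pair, so $\Lambda\ge1/(2K)$. Theorem 1(b) gives Corollary 2. ∎

### G.2 Random graphs

With probability tending to one, the graph is connected and all degrees are $(\frac12+o(1))n$. The following published facts also hold with probability tending to one.

- The matrix $\tilde A$ is invertible. This follows from [4, Theorem 6.5 in the arXiv version], which covers symmetric matrices with independent Bernoulli$(1/2)$ entries above the diagonal and any fixed diagonal.
- Apart from the largest eigenvalue, the maximum eigenvalue modulus of $A$ is $(1+o(1))\sqrt n$. The upper bound is from [6], and the lower bound follows from the semicircle law.
- Color refinement distinguishes all nodes [1]. Equivalently, $A$ has no proper invariant partition space. In particular, the graph is not regular.

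Both matrices thus satisfy Assumption 1. By Ostrowski's theorem [14], each ordered eigenvalue of $D^{-1/2}\tilde AD^{-1/2}$ is the corresponding eigenvalue of $\tilde A$ times a number between $\min_uD_u^{-1}$ and $\max_uD_u^{-1}$. Hence $\lambda=(2+o(1))/\sqrt n$.

We also note that the orbits of $\Gamma$ always give an invariant partition space. If $\Gamma$ fixes $x$, then $\Pi Px=P\Pi'x=Px$, since the matrix $\Pi'$ in (2) also belongs to $\Gamma$.

**Symmetric normalization.** An invariant partition space $V$ contains $\lim_t(D^{-1/2}\tilde AD^{-1/2})^t\mathbf 1$, which is a positive multiple of $D^{1/2}\mathbf 1$. Degrees are therefore constant on its cells. Thus $V$ is invariant under $D^{1/2}$, and hence under $\tilde A$ and $A$. It follows that $V=\mathbb R^n$. So $\Lambda=\infty$ and $\Gamma=\{I\}$, and Theorem 1(a) applies.

**Mean aggregation.** We show that, with probability tending to one, no partition with $2\le k\le n-1$ cells is invariant. Put $b(u,S)=|N[u]\cap S|$. Invariance requires

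$$b(u,S)/D_u=b(v,S)/D_v \tag{8}$$

for every cell $S$ and all $u,v$ in a common cell.

Fix a partition. We will choose a set $R$ and disjoint pairs $(u_j,v_j)$ outside $R$, each within a cell. Condition on all edges except those between the $u_j$ and $R$. This fixes the neighborhoods of the $v_j$ and makes the events (8) independent across pairs.

*Many cells.* Suppose that $k\ge(\log n)^2$. Let $R$ be the union of the $\lfloor k/2\rfloor$ smallest cells. The other cells contain at least $(n-k)/4$ disjoint pairs. For each of the at most $n$ values of $D_{u_j}$, equation (8) prescribes $b(u_j,S)$ for every cell $S\subseteq R$. A pair therefore satisfies (8) with probability at most $n2^{-\lfloor k/2\rfloor}\le n^{-12}$ for large $n$.

There are at most $n^{2(n-k)}$ partitions with $k$ cells, since each is determined by a forest with $n-k$ edges. The union bound is at most $\sum_{t\ge1}n^{2t}n^{-3t}=o(1)$.

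*Few cells.* Suppose that $2\le k<(\log n)^2$. Put $\lceil|S|/2\rceil$ nodes of each cell $S$ in $R$. There remain at least $n/4-k\ge n/5$ disjoint pairs. Let $S_0$ be a largest cell and $s=n-|S_0|\ge1$. With $\beta=b(v_j,S_0)/D_{v_j}$ fixed, (8) requires

$$(1-\beta)\,b(u_j,S_0)=\beta\,b(u_j,[n]\setminus S_0).$$

This determines one of two independent counts from the other. Their random parts are binomial, with at least $n/(2k)$ and $\lceil s/2\rceil$ trials. For $M\ge1$, a $\mathrm{Bin}(M,1/2)$ variable takes no value with probability above $\min\{1/2,M^{-1/2}\}$.

There are at most $(\log n)^{2n}$ partitions in this case. Those with $s\ge\sqrt n$ contribute at most

$$(\log n)^{2n}(2n^{-1/4})^{n/5}=o(1).$$

At most $n^{2\sqrt n+1}$ partitions have $s<\sqrt n$. They contribute at most $n^{2\sqrt n+1}2^{-n/5}=o(1)$.

The constants are therefore the only proper invariant partition space, so $\Lambda=\lambda$. The group $\Gamma$ is then trivial or transitive. It commutes with $\mathbf 1\pi^T$ and hence preserves $\pi$, whose entries are proportional to the $D_u$. The graph is not regular, so $\Gamma=\{I\}$. Corollary 1 now gives $w^*(P_{\rm mean})=1/\lambda+O(1)=(\frac12+o(1))\sqrt n$. ∎
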